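\documentclass[oneside]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{The Least Frequency of Budget Imbalance in the Vickrey Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
No rebates depending only on the other participants' bids can balance the budget of the Vickrey auction everywhere. We determine how often balance has to fail. With $n\ge2$ bidders and $m$ admissible bids, the least number of imbalanced bid vectors is $\lfloor\frac{m-1}2\rfloor^n+\lceil\frac{m-1}2\rceil^n$. With bids drawn independently from a known common distribution without atoms, the least probability of imbalance is $2^{1-n}$. Anonymous rebates attain both minima, and in the second setting we classify the surpluses of all anonymous optima. The same two minima hold for the auction of any connected matroid. If the rebates in the Vickrey auction must be nonnegative and never cause a deficit, the least probability for the worst common distribution lies between $(n-1)2^{-n}$ and $4n2^{-n}$.
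\end{abstract}

\section{Introduction}

When a group auctions a good among its own members, it would like the payments to sum to zero. It is a classical fact that an efficient and truthful auction cannot always achieve this \cite{GL,LM}. Caminati, Kerber and Rowat \cite{CKR} gave a machine-checked version of this fact for anonymous mechanisms. Their theorem constructs a finite set of bid vectors on which the sum of the payments cannot be constant.

Such a set guarantees one failure. We ask how many failures are unavoidable. Equivalently, how large can a set of bid vectors be if the budget is to be balanced on all of it?

We answer this exactly, for every number $n$ of bidders, both for a finite set of bids and for independent bids with a common atomless distribution. In the second case the answer does not depend on the distribution. The budget can be balanced unless all bids fall on the same side of the median, and no mechanism fails less often. The lower bound assumes neither anonymity nor any regularity beyond measurability. Its proof also identifies the anonymous optima, and it applies to several other auction formats.

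\subsection{Structure of the paper}

Section~\ref{s:main} states the results for the Vickrey auction and compares them with earlier work. Section~\ref{s:idea} explains the argument informally, and Section~\ref{s:formal} turns it into lemmas, the central one being Lemma~\ref{l:lower}. Section~\ref{s:vickrey} deduces the theorems on the Vickrey auction. Section~\ref{s:general} treats matroids, position auctions, double auctions and reserve prices.

\subsection{Notations}

\begin{itemize}
\item The bidders form the set $N=\{1,\dots,n\}$, with $n\ge2$. A bid vector is $\bb\in[0,\infty)^n$. Its $k$-th highest entry is $b_{(k)}$, and $\bb_{-i}$ is $\bb$ with entry $i$ removed. All sets and functions are Borel. The bracket $[A]$ equals $1$ if the statement $A$ holds and $0$ otherwise.
\item We write $f\equiv f'$ if $f(\bb)-f'(\bb)=\sum_i r_i(\bb_{-i})$ for some real functions $r_i$.
\item The \emph{box} of $\bl,\bh\in\Real^k$ has one vertex $\bb^\varepsilon$ for each $\varepsilon\in\{\pm1\}^k$, with $b^\varepsilon_j=h_j$ if $\varepsilon_j=1$ and $b_j^\varepsilon=l_j$ otherwise. The \emph{alternating sum} of $f$ over it is $\sum_\varepsilon\varepsilon_1\cdots\varepsilon_kf(\bb^\varepsilon)$. This vanishes if $f$ ignores one of the $k$ coordinates. So functions $f\equiv f'$ have equal alternating sums when $k=n$.
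\item A \emph{prior} is a probability measure $\mu$ on $[0,\infty)$, with distribution function $F$. Unless stated otherwise, the bids are independent with law $\mu$. We put
\[
q(z):=\inf\{v: F(v)\ge(1+z)/2\}\quad(-1<z<1),\qquad t:=q(0).
\]
The map $q$ is nondecreasing and carries the uniform law on $(-1,1)$ to $\mu$. It is strictly increasing if $\mu$ is atomless. The number $t$ is a median of $\mu$. We apply $q$ to vectors entrywise.
\end{itemize}

\section{Statement of the main result}\label{s:main}

Let $V\subseteq[0,\infty)$ be the set of admissible bids; priors are concentrated on $V$. In the Vickrey auction a highest bidder wins and pays $b_{(2)}$. A \emph{mechanism} adds to this a rebate $r_i(\bb_{-i})$, of either sign, for each bidder $i$. If $V$ is an interval, this describes every efficient auction in which truthful bidding is a dominant strategy \cite{Ho}. The sum of the payments is the \emph{surplus}
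\begin{equation}\label{e:surplus}
R(\bb)=f(\bb)-\sum_{i}r_i(\bb_{-i}),
\end{equation}
where the \emph{revenue} is $f(\bb)=b_{(2)}$. The possible surpluses are thus exactly the functions $R\equiv f$.

The vector $\bb$ is \emph{imbalanced} if $R(\bb)\ne0$. The mechanism is \emph{deficit-free} if $R\ge0$. It is \emph{anonymous} if all $r_i$ equal one symmetric function, which is the symmetry assumption of \cite{CKR}.

\begin{theorem}\label{t:main}
Consider all mechanisms for the Vickrey auction.
\begin{enumerate}
\item[(a)] If $V$ has $m$ elements, the least number of imbalanced vectors in $V^n$ is
\[
D(m,n):=\Bigl\lfloor\frac{m-1}2\Bigr\rfloor^n+\Bigl\lceil\frac{m-1}2\Bigr\rceil^n.
\]
\item[(b)] For every atomless prior, the least probability of imbalance is $2^{1-n}$.
\end{enumerate}
Both minima are attained by anonymous mechanisms.
\end{theorem}

Constants can be absorbed in the rebates. Hence (a) says that on \emph{every} subset of $V^n$ with more than $m^n-D(m,n)$ elements the sum of the payments is not constant, and that this threshold is sharp.

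To describe the optima in (b), define for each real $s$
\begin{equation}\label{e:M}
M_s(\bb):=\begin{cases}
(-1)^n(n-1)(\min\bb-s)&\text{if all }b_i>t,\\
(n-1)(s-\max\bb)&\text{if all }b_i\le t,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{t:unique}
Let the prior be atomless. Each $M_s$ is the surplus of an anonymous mechanism. An anonymous mechanism has probability of imbalance $2^{1-n}$ if and only if its surplus equals some $M_s$ almost surely.
\end{theorem}

In particular, there is a deficit-free anonymous optimum if $n$ is even (take $s=t$), and also if $n$ is odd and $V$ is bounded (take $s=\sup V$). There is none if $n$ is odd and the prior has unbounded support.

These mechanisms may charge a losing bidder. For $V=[0,\infty)$, individual rationality amounts to $r_i\ge0$ for all $i$. Imposing it together with the absence of deficits costs a factor of order $n$ for the worst prior.

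\begin{theorem}\label{t:ir}
Let $V=[0,\infty)$, and consider deficit-free mechanisms with nonnegative rebates, not necessarily anonymous. For every prior, one of them has probability of imbalance at most $4n2^{-n}$. For some atomless prior, all of them have probability of imbalance at least $(n-1)2^{-n}$.
\end{theorem}

Earlier quantitative work concerns the \emph{size} of the surplus. Guo and Conitzer \cite{GC09} and Moulin \cite{Mo} found worst-case optimal rebates, which leave an exponentially small fraction of the revenue. These rebates are linear in the ordered bids, so under a prior with a density they leave the budget imbalanced almost surely. The expected surplus is studied in \cite{GC10}. A classical device for exact balance is the residual claimant of \cite{GL}. Its efficient version pays one bidder the second price among the others; for $n\ge3$ and an atomless prior it fails with probability $2/n$.

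The closest work is that of Le, H\"am\"al\"ainen and Barilla \cite{LHB}, who minimize the largest deficit in two-sided trade by linear programming duality. They split the problem into one binary problem for each price, and obtain a deficit ceiling exponentially close to the mean deficit. They prove this mechanism optimal when the types have a common median and the numbers of buyers and sellers are both odd. Our mechanisms are auction counterparts of theirs, and we claim no novelty for switching at the median or for working price by price. What is new, as far as we know, is the exact minimization of the frequency of imbalance, which is not a convex objective, together with Theorems~\ref{t:unique} and~\ref{t:ir}. The use of alternating sums over boxes as an obstruction to balance goes back to Walker \cite{Wa}.

\section{Proof idea}\label{s:idea}

Take three bidders, and give a bidder whose rivals bid $v\ge v'$ the rebate
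\[
t/3-\max(t-v,0)+\max(v'-t,0).
\]
If the bids do not all lie on the same side of $t$, the three rebates add up to the second price. The budget therefore fails with probability $1/4$ when $t$ is the median of an atomless prior. The surplus is $M_t$.

For a lower bound, a first attempt gives each bidder one random bid below the median and one above it. The alternating sum of $b_{(2)}$ over this box is not zero, so one of its $2^n$ vertices is imbalanced. This proves the bound $2^{-n}$, which is half of the truth.

We use instead boxes with only $2^{n-1}$ vertices. One bidder has a single bid $v$, and every other bidder has one bid on each side of $v$. A single such \emph{flat} box is no obstruction, since the first bidder's rebate can balance it. However, that rebate cannot react to $v$, whereas the alternating sum of the revenue does. So as $v$ moves, at most one of the resulting flat boxes is balanced at all its vertices.

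It remains to cut the space of bid vectors into flat boxes without waste. We measure bids by their quantiles, single out the bidder closest to the median, and reflect the other bids in the median in all possible ways. Up to a null set, these boxes partition the space.

\section{From the idea to the formal statement}\label{s:formal}

In this section the revenue $f$ in \eqref{e:surplus} is a general function on $[0,\infty)^n$. We take $V=[0,\infty)$. This loses nothing, because rebates can be restricted to a smaller set of bids or extended from it by zero, and both operations preserve anonymity.

The first lemma, a form of inclusion and exclusion, reduces the revenues of interest to functions of the lowest bid. For $g\colon2^N\to\Real$ with $g(\emptyset)=0$, put
\[
L_g(\bb):=\int_0^\infty g(\{i:b_i\ge s\})\,ds,\qquad c(g):=\sum_{S\subseteq N}(-1)^{n-|S|}g(S).
\]

\begin{lemma}\label{l:min}
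We have $L_g(\bb)\equiv c(g)\min\bb$. Moreover, for every function $\varphi$ and $1\le k\le n$,
\[
\varphi(b_{(k)})\equiv(-1)^{n-k}\binom{n-1}{k-1}\varphi(\min\bb).
\]
\end{lemma}

\begin{proof}
Let $\hat g(S):=\sum_{T\subseteq S}(-1)^{|S|-|T|}g(T)$, so that $\hat g(N)=c(g)$. M\"obius inversion gives
\[
g(\{i:b_i\ge s\})=\sum_{S\ne\emptyset}\hat g(S)\,\bigl[\min_{i\in S}b_i\ge s\bigr].
\]
Each term with $S\ne N$ ignores some bid, so integrating over $s$ proves the first claim.

Now take $g(S)=[\,|S|\ge k\,]$, for which $c(g)=(-1)^{n-k}\binom{n-1}{k-1}$. The display says that $\varphi(b_{(k)})=\sum_{S\neq\emptyset}\hat g(S)\varphi(\min_{i\in S}b_i)$ when $\varphi(v)=[v\ge s]$. On the finitely many entries of $\bb$, any $\varphi$ is a linear combination of such step functions. So the identity holds for all $\varphi$. \qed
\end{proof}

Next comes the construction. Given a function $\psi$ and a real number $a$, let
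\[
R_a(\bb):=\begin{cases}
\psi(\min\bb)-a&\text{if all }b_i>t,\\
(-1)^{n-1}\bigl(\psi(\max\bb)-a\bigr)&\text{if all }b_i\le t,\\
0&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{l:constr}
If $f(\bb)\equiv\psi(\min\bb)$, then $R_a$ is the surplus of a mechanism. If $f$ is also symmetric, the mechanism can be taken anonymous.
\end{lemma}

\begin{proof}
Put $\varphi_+(v):=(\psi(v)-a)[v>t]$ and $\varphi_-(v):=(\psi(v)-a)[v\le t]$. By Lemma~\ref{l:min} with $k=1$,
\[
R_a(\bb)=\varphi_+(\min\bb)+(-1)^{n-1}\varphi_-(\max\bb)\equiv(\varphi_++\varphi_-)(\min\bb)\equiv f(\bb).
\]
If $f$ is symmetric, so is $f-R_a=\sum_ir_i(\bb_{-i})$. Averaging this identity over all permutations of the bids replaces the $r_i$ by one symmetric function. \qed
\end{proof}

The lower bound rests on the following property of flat boxes.

\begin{lemma}\label{l:flat}
Let $R(\bb)\equiv\psi(\min\bb)$. Fix a bidder $i$ and bid vectors $\bl,\bh$ for the other $n-1$ bidders. Let $A(v)$ be the alternating sum of $R$ over the box of $\bl,\bh$ when $b_i=v$. Then $A(v)-\psi(v)$ is constant for $\max\bl\le v\le\min\bh$.
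\end{lemma}

\begin{proof}
Write $R(\bb)=\psi(\min\bb)-\sum_jr_j(\bb_{-j})$. For $j\ne i$ the alternating sum of $r_j$ is zero, and that of $r_i$ does not involve $v$. At the vertex $\bh$, which has sign $+1$, the term $\psi(\min\bb)$ equals $\psi(v)$. At any other vertex, $\min\bb$ is the least of the $l_j$ used there, and does not depend on $v$. \qed
\end{proof}

A \emph{loss} is an even function $\ell\colon\Real\to[0,\infty)$ with $\ell(0)=0$ and $\ell(u+u')\le\ell(u)+\ell(u')$. The examples we use are $\ell(u)=[u\ne0]$ and $\ell(u)=|u|$.

\begin{definition}\label{d:central}
The number $a$ is \emph{central} for $(\mu,\psi,\ell)$ if
\begin{itemize}
\item for every $\rho\in(0,1)$, the choice $a'=a$ minimizes $\int_{-\rho}^{\rho}\ell\bigl(\psi(q(z))-a'\bigr)\,dz$;
\item $\mu(\{t\})=0$ or $\psi(t)=a$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:lower}
Let $a$ be central for $(\mu,\psi,\ell)$. Then every $R(\bb)\equiv\psi(\min\bb)$ satisfies
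\begin{equation}\label{e:value}
\E\,\ell(R)\;\ge\;\frac n{2^n}\int_{-1}^1\ell\bigl(\psi(q(z))-a\bigr)(1-|z|)^{n-1}\,dz\;=\;\E\,\ell(R_a).
\end{equation}
\end{lemma}

\begin{proof}
Write $\bb=q(\bx)$ with $\bx$ uniform on $(-1,1)^n$. Let $C_i$ be the set where $|x_i|<|x_j|$ for all $j\neq i$. The sets $C_1,\dots,C_n$ partition the cube up to a null set. A point of $C_i$ is uniquely written as $x_i=z$ and $x_j=\varepsilon_jy_j$ for $j\ne i$, where $\by\in(0,1)^{n-1}$, $\varepsilon\in\{\pm1\}^{n-1}$ and $|z|<\min\by$. Hence
\[
\int_{C_i}\ell\bigl(R(q(\bx))\bigr)\,d\bx=\int_{(0,1)^{n-1}}\int_{-\min\by}^{\min\by}\sum_\varepsilon\ell\bigl(R(q(\bx))\bigr)\,dz\,d\by.
\]

Fix $\by$. As $\varepsilon$ varies, $q(\bx)$ runs through the flat box with $\bl=q(-\by)$, $\bh=q(\by)$ and $v=q(z)$. Since $q$ is nondecreasing, $\max\bl\le v\le\min\bh$. By Lemma~\ref{l:flat}, the alternating sum of $R$ over this box is $\psi(q(z))-a'$, where $a'$ depends on $i$ and $\by$ but not on $z$. Because $\ell$ is even and subadditive,
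\[
\sum_\varepsilon\ell\bigl(R(q(\bx))\bigr)\ge\ell\bigl(\psi(q(z))-a'\bigr).
\]
After integrating over $z$, centrality lets us replace $a'$ by $a$. For fixed $z$, the vectors $\by$ with $\min\by>|z|$ have volume $(1-|z|)^{n-1}$. Exchanging the integrals, summing over $i$ and dividing by $2^n$ gives the inequality in \eqref{e:value}.

For the equality, we claim that almost surely
\[
\ell\bigl(R_a(q(\bx))\bigr)=\begin{cases}
\ell\bigl(\psi(q(\min\bx))-a\bigr)&\text{if all }x_i>0,\\
\ell\bigl(\psi(q(\max\bx))-a\bigr)&\text{if all }x_i<0,\\
0&\text{otherwise.}
\end{cases}
\]
Indeed, the conditions on $\bx$ agree with those in the definition of $R_a$ unless $\min\bb=t$, respectively $\max\bb=t$. These exceptions are null if $\mu(\{t\})=0$, and the corresponding terms vanish if $\psi(t)=a$. Finally, the minimum of a uniform point of $(0,1)^n$ has density $n(1-z)^{n-1}$, and symmetrically for the maximum on $(-1,0)^n$. \qed
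\end{proof}

\section{Application to the Vickrey auction}\label{s:vickrey}

By Lemma~\ref{l:min}, $b_{(2)}\equiv c\min\bb$ with $c=(-1)^n(n-1)\neq0$. We therefore take $\psi(v)=cv$. Then $R_{cs}=M_s$, and by Lemma~\ref{l:constr} this is the surplus of an anonymous mechanism.

\subsection{Proof of Theorem~\ref{t:main}}

Use the loss $\ell(u)=[u\ne0]$. The first condition of Definition~\ref{d:central} then asks that $a$ be a most frequent value of $cq$ on each interval $(-\rho,\rho)$.

If $\mu$ is atomless, $cq$ is injective, so every $a$ is central. The middle term of \eqref{e:value} is $n2^{-n}\int_{-1}^1(1-|z|)^{n-1}dz=2^{1-n}$. This proves (b).

For (a), let $\mu$ be uniform on $V$, so that $t$ is the $\lceil m/2\rceil$-th smallest bid. The level sets of $q$ are consecutive intervals of length $2/m$.

If $m$ is odd, the level set of $t$ is centered at $0$. It meets $(-\rho,\rho)$ in length $\min(2\rho,2/m)$, which no level set can exceed.

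If $m$ is even, every level set lies on one side of $0$, and so meets $(-\rho,\rho)$ in length at most $\min(\rho,2/m)$. The level set $(-2/m,0]$ of $t$ attains this.

In both cases $ct$ is central, and $M_t$ is optimal by Lemma~\ref{l:lower}. It is nonzero exactly when all bids are strictly above $t$ or all are strictly below $t$. There are $D(m,n)$ such vectors. \qed

\begin{remark}
Identical atomless priors are a worst case among all independent ones. For independent bids with arbitrary laws, let $t$ be a median of the average law. By the inequality of arithmetic and geometric means, $\prod_i\Pr(b_i>t)$ and $\prod_i\Pr(b_i<t)$ are both at most $2^{-n}$. So $\Pr(M_t\ne0)\le2^{1-n}$.
\end{remark}

\subsection{Proof of Theorem~\ref{t:unique}}

We have just seen that each $M_s$ is the surplus of an anonymous optimum. Conversely, let $R$ be the surplus of an anonymous optimum, and put
\[
I:=\{\bx\in(-1,1)^n:R(q(\bx))\ne0\},\qquad k:=n-1.
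\]
The set $I$ is invariant under permutations of the coordinates, and $\vol I=2$. For $z\in(-1,1)$ and $\bl,\bh\in(-1,1)^k$, let $\nu(z,\bl,\bh)$ count the vertices $\by$ of the box of $\bl,\bh$ with $(z,\by)\in I$. By Lemma~\ref{l:flat} and the injectivity of $cq$, for given $\bl,\bh$ at most one $z$ with $\max\bl<z<\min\bh$ has $\nu=0$. Hence
\begin{equation}\label{e:hit}
\nu(z,\bl,\bh)\ge1\quad\text{for almost all $(z,\bl,\bh)$ with }\max\bl<z<\min\bh.
\end{equation}

\paragraph{Step 1: the case of equality.}
Put $L_z:=(-1,-|z|)$, $H_z:=(|z|,1)$ and $I_z:=\{\by\in(L_z\cup H_z)^k:(z,\by)\in I\}$. The mean of $\nu(z,\cdot,\cdot)$ over $L_z^k\times H_z^k$ is $\vol I_z/(1-|z|)^k$. By \eqref{e:hit} it is at least $1$ for almost all $z$. On the other hand, by symmetry,
\[
n\int_{-1}^1\vol I_z\,dz=\vol I=2=n\int_{-1}^1(1-|z|)^k\,dz.
\]
So for almost every $z$ we have $\nu(z,\cdot,\cdot)=1$ almost everywhere on $L_z^k\times H_z^k$.

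\paragraph{Step 2: for such $z$, the set $I_z$ is $L_z^k$ or $H_z^k$ up to a null set.}
Suppose that the points of $I_z$ with entries of both signs have positive measure. By symmetry, so do the points $(l,h,\bw)\in I_z$ with $l\in L_z$ and $h\in H_z$. By Fubini's theorem, the tuples $(l_1,h_1,l_2,h_2,\bw)$ for which $(l_1,h_2,\bw)$ and $(l_2,h_1,\bw)$ are both such points then have positive measure. For these tuples, symmetry gives $(h_1,l_2,\bw)\in I_z$.

Pair each entry of $\bw$ with an arbitrary point of $L_z\cup H_z$ of the opposite sign. Together with the pairs $\{l_1,h_1\}$ and $\{l_2,h_2\}$, this yields a set of boxes of positive measure on which $\nu\ge2$, contrary to Step 1.

Therefore $[\bl\in I_z]+[\bh\in I_z]=1$ for almost all $(\bl,\bh)\in L_z^k\times H_z^k$. Both summands must be constant almost everywhere, which proves the claim.

Put $\sigma(z):=1$ if $I_z$ is $H_z^k$ up to a null set, and $\sigma(z):=-1$ otherwise. For almost every $\bx$, with entry $z$ of least absolute value, we now know that
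\begin{equation}\label{e:desc}
\bx\in I\iff\text{all other entries of $\bx$ have sign }\sigma(z).
\end{equation}

\paragraph{Step 3: $\sigma(z)$ is the sign of $z$ almost everywhere.}
Suppose that $B:=\{z>0:\sigma(z)=-1\}$ has positive measure. Consider the triples $(z,\bl,\bh)$ with
\[
z\in B,\qquad l_1\in B\cap(0,z),\qquad l_2,\dots,l_k\in L_z,\qquad\bh\in H_z^k.
\]
They have positive measure and satisfy $\max\bl<z<\min\bh$. For almost all of them, \eqref{e:desc} holds at every vertex $(z,\by)$.

If $y_1=l_1$, the entry of least absolute value is $l_1\in B$, and the entry $z$ is positive. If $y_1=h_1$, the entry of least absolute value is $z\in B$, and the entry $h_1$ is positive. In neither case is the vertex in $I$. So $\nu=0$, contradicting \eqref{e:hit}. The same argument with all signs reversed handles $z<0$. Thus $I=(0,1)^n\cup(-1,0)^n$ up to a null set.

\paragraph{Step 4: the values of $R$.}
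Let $G(\bx):=R(q(\bx))-M_0(q(\bx))$. Since $R\equiv M_0$, all alternating sums of $G$ over $n$-dimensional boxes vanish. By Step 3, $G=0$ almost everywhere outside the two cubes. Hence $G(\bh)+(-1)^nG(\bl)=0$ for almost all $\bl\in(-1,0)^n$ and $\bh\in(0,1)^n$. So, almost everywhere, $G$ equals a constant $-cs$ on the upper cube and $(-1)^ncs$ on the lower one. This says that $R=M_s$ almost surely. \qed

\medskip
Anonymity cannot be dropped from Theorem~\ref{t:unique}. For $n=2$, the rebates $r_1=0$ and $r_2=b_1$ fail exactly when $b_2<b_1$, and so are also optimal.

\subsection{Proof of Theorem~\ref{t:ir}}

\paragraph{Lower bound.}
Let $\delta:=1/(2n)$, and let $\mu$ be uniform on $[0,\delta]\cup[1,1+\delta]$. On its support the constraints give $0\le R\le b_{(2)}\le1+\delta$. Take $\bl\in[0,\delta]^n$ and $\bh\in[1,1+\delta]^n$. The alternating sum of $R$ over their box equals that of $M_0$, whose absolute value is
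\[
(n-1)(\min\bh-\max\bl)\ge(n-1)(1-\delta)>(n-2)(1+\delta).
\]
So at least $n-1$ of the $2^n$ vertices are imbalanced. If $\bl$, $\bh$ and the vertex are chosen uniformly at random, the vertex has law $\mu^n$. This gives the bound $(n-1)2^{-n}$.

\paragraph{Upper bound.}
For $n=2$, zero rebates suffice, so let $n\ge3$. We first give two deficit-free mechanisms with nonnegative rebates for bids in $\{0,1\}$.

Mechanism A pays bidder 1 the second price among the others, and pays no other rebate. Its surplus is zero unless at most one of the bidders $2,\dots,n$ bids $1$.

Mechanism B uses alternating weights of the kind found in \cite{GC09,Mo}. Consider $p$ bidders, with $p\ge3$ odd, and pay $w_j$ to a bidder who sees $j$ ones among the other $p-1$. If there are $j$ ones in all, the total paid is $T_j=jw_{j-1}+(p-j)w_j$. The numbers $u_j:=(-1)^j/\binom{p-1}j$ satisfy $ju_{j-1}+(p-j)u_j=0$ for $1\le j\le p-1$. This gives two nonnegative systems of weights.
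\begin{enumerate}
\item[(i)] Let $w_j=(1-u_j)/p$. Then $T_0=T_p=0$, and all other $T_j$ equal $1$.
\item[(ii)] Let $w_0=0$, $w_{p-1}=1/p$, and $w_j=(1+(p-1)u_j)/p$ for $1\le j\le p-2$. These are nonnegative because $\binom{p-1}j\ge p-1$ in that range, and $w_1=w_{p-2}=0$. Then $T_0=T_1=0$, $T_{p-1}=1/p$, and all other $T_j$ equal $1$.
\end{enumerate}
If $n$ is odd, B applies (ii) to all the bidders. If $n$ is even, B pays bidder 1 nothing, and applies to the other $p=n-1$ bidders system (i) when bidder 1 bids $1$ and system (ii) when she bids $0$. In every case the surplus of B is nonnegative. It is zero unless at most one of the bidders $2,\dots,n$ bids $0$.

For a general $\bb$ and $s\ge0$, form the binary vector with entries $[b_i>s]$. Apply A to it if $s<t$ and B if $s\ge t$, and integrate the rebates over $s$. The integrals are finite, since both mechanisms pay nothing at the zero vector. The binary second prices integrate to $b_{(2)}$. So we obtain a deficit-free mechanism with nonnegative rebates, whose surplus is the integral of the binary surpluses.

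If this surplus is nonzero, then among $b_2,\dots,b_n$ either at most one is $\ge t$, or at most one is $\le t$. Since $t$ is a median, each event has probability at most $n2^{1-n}$, the chance of at most one head in $n-1$ fair tosses. The total is at most $4n2^{-n}$. \qed

\section{Application to the general case}\label{s:general}

The two minima in Theorem~\ref{t:main} used nothing about the second price except that $c\ne0$. This gives a dichotomy for a large class of revenues, which need not be symmetric.

\begin{theorem}\label{t:general}
Let the revenue satisfy $f\equiv L_g$ for a set function $g$, and put $c:=c(g)$. If $c=0$, some mechanism is balanced everywhere. If $c\ne0$, then:
\begin{enumerate}
\item[(a)] with $m$ admissible bids, the least number of imbalanced vectors is $D(m,n)$;
\item[(b)] for every atomless prior, the least probability of imbalance is $2^{1-n}$;
\item[(c)] for every prior, the least value of $\E|R|$, possibly infinite, is
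\[
|c|\int_0^\infty\min\bigl(F(s),1-F(s)\bigr)^n\,ds.
\]
\end{enumerate}
For an atomless prior, one mechanism attains both (b) and (c).
\end{theorem}

\begin{proof}
Lemma~\ref{l:min} gives $f\equiv c\min\bb$, which settles the case $c=0$. Otherwise take $\psi(v)=cv$. The proof of Theorem~\ref{t:main} applies unchanged and shows that $R_{ct}$ is optimal in (a) and (b).

Since $q$ is monotone, $ct=cq(0)$ is a median of $cq$ on every interval $(-\rho,\rho)$. So $ct$ is also central for the loss $|u|$, and $R_{ct}$ is optimal in (c) by Lemma~\ref{l:lower}. Finally,
\[
\E|R_{ct}|=|c|\int_t^\infty(1-F(s))^n\,ds+|c|\int_0^tF(s)^n\,ds,
\]
which is the stated value because $t$ is a median. \qed
\end{proof}

Part (c) parallels the price-by-price bound of \cite{LHB}. We include it to show that imbalance can be made rarest and smallest on average at the same time.

To apply the theorem, let $W(\bb)$ be the largest total value of a feasible allocation. The Vickrey--Clarke--Groves auction has revenue $f=\sum_iW_{-i}-(n-1)W$, where $W_{-i}$ is the optimum without bidder $i$. Thus $f\equiv-(n-1)W$.

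\begin{corollary}
Suppose that the feasible sets of winners are the independent sets of a matroid on $N$. If the matroid is disconnected, the budget can be balanced everywhere. If it is connected, statements (a) and (b) of Theorem~\ref{t:general} hold.
\end{corollary}

\begin{proof}
The greedy algorithm shows that $W=L_{\rk}$, where $\rk$ is the rank function. Up to sign, $c(\rk)$ is the invariant $\beta=(-1)^{\rk N}\sum_S(-1)^{|S|}\rk S$. Crapo \cite{Cr} proved that a matroid with at least two elements has $\beta\ne0$ if and only if it is connected. \qed
\end{proof}

This covers the sale of $k$ identical goods to bidders who want one each, for $1\le k<n$. It also covers the double auction with $k$ sellers and $n-k$ buyers of one unit each, all with the same bid set or prior. There $W$ differs from the previous one by the sum of the sellers' bids, which is $\equiv0$.

In a position auction, $W=\sum_k\pi_kb_{(k)}$ with $\pi_1\ge\dots\ge\pi_n\ge0$. This is $L_g$ for $g(S)=\pi_1+\dots+\pi_{|S|}$. By Lemma~\ref{l:min}, $c(g)=0$ exactly when
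\[
\sum_{k=1}^n(-1)^k\binom{n-1}{k-1}\pi_k=0.
\]
This is the condition for balance in \cite[Proposition~1]{MS}. Theorem~\ref{t:general} adds that, for an atomless prior, any violation of it, however small, raises the least probability of imbalance from $0$ to exactly $2^{1-n}$.

Our last application needs a nonlinear $\psi$.

\begin{corollary}
Consider the Vickrey auction with reserve price $v_0$. Let the prior be atomless, and put $\alpha:=F(v_0)$. The least probability of imbalance is $2^{1-n}-\alpha^n$ if $\alpha\le1/2$, and $(1-\alpha)^n$ if $\alpha\ge1/2$. It is attained by an anonymous mechanism.
\end{corollary}

\begin{proof}
The revenue is $f(\bb)=v_0[b_{(1)}\ge v_0]+\max(b_{(2)}-v_0,0)$. By Lemma~\ref{l:min}, $f(\bb)\equiv\psi(\min\bb)$ with
\[
\psi(v)=(-1)^n\bigl((n-1)(v-v_0)-v_0\bigr)[v\ge v_0].
\]
The function $\psi\circ q$ vanishes for $z<2\alpha-1$ and is injective for $z>2\alpha-1$. So $a=0$ is central for the loss $[u\ne0]$. By Lemmas~\ref{l:constr} and~\ref{l:lower}, the minimum is $n2^{-n}\int_{2\alpha-1}^1(1-|z|)^{n-1}dz$, which has the stated values. \qed
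\end{proof}

\section{Conclusions}

For finite bid sets and for atomless priors, the impossibility of balancing the Vickrey auction now has an exact quantitative form. Anonymity costs nothing in either setting, and for atomless priors it fixes the optimal surplus up to one real parameter. Unlike those of \cite{CKR}, the proofs given here have not been machine-checked.

Apart from the best constant in Theorem~\ref{t:ir}, two questions remain open. The first concerns priors with arbitrary atoms, for which a central value need not exist. Take $n=2$ and three bids with probabilities $0.45$, $0.1$ and $0.45$, in increasing order of the bids. The rebates $r_1=0$, $r_2=b_1$ fail with probability $0.2925$. Every surplus of the form \eqref{e:M}, with any cut point in place of $t$, fails with probability at least $0.3025$.

The second concerns a designer who has no prior but may randomize. She can choose a uniformly random set $S$ of $\lfloor n/2\rfloor$ bidders and use the surplus
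\[
(-1)^n(n-1)\int_0^\infty\prod_{i\in S}[b_i\ge s]\prod_{i\notin S}\bigl([b_i\ge s]-1\bigr)\,ds.
\]
Expanding the product shows that this is $\equiv b_{(2)}$. It vanishes unless every bid in $S$ exceeds every bid outside $S$. So each bid vector is imbalanced with probability at most $1/\binom n{\lfloor n/2\rfloor}$. By Theorem~\ref{t:main}, no such guarantee can be below $2^{1-n}$. The two bounds differ by a factor of order $\sqrt n$, and we do not know where between them the optimum lies.

\begin{thebibliography}{99}

\bibitem{CKR} M.~B. Caminati, M.~Kerber, C.~Rowat. Budget imbalance criteria for auctions: a formalized theorem. arXiv:1412.0542 (2014).

\bibitem{Cr} H.~H. Crapo. A higher invariant for matroids. \emph{Journal of Combinatorial Theory} 2 (1967), 406--417.

\bibitem{GL} J.~R. Green, J.-J. Laffont. \emph{Incentives in Public Decision-Making}. North-Holland (1979).

\bibitem{GC09} M.~Guo, V.~Conitzer. Worst-case optimal redistribution of VCG payments in multi-unit auctions. \emph{Games and Economic Behavior} 67 (2009), 69--98.

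\bibitem{GC10} M.~Guo, V.~Conitzer. Optimal-in-expectation redistribution mechanisms. \emph{Artificial Intelligence} 174 (2010), 363--381.

\bibitem{Ho} B.~Holmstr\"om. Groves' scheme on restricted domains. \emph{Econometrica} 47 (1979), 1137--1144.

\bibitem{LM} J.-J. Laffont, E.~Maskin. A differential approach to dominant strategy mechanisms. \emph{Econometrica} 48 (1980), 1507--1520.

\bibitem{LHB} T.~Le, S.~H\"am\"al\"ainen, C.~Barilla. The fiscal limits of efficient trade. arXiv:2610.34460 (2026).

\bibitem{MS} D.~Mishra, T.~Sharma. Balanced ranking mechanisms. arXiv:1604.08379 (2016).

\bibitem{Mo} H.~Moulin. Almost budget-balanced VCG mechanisms to assign multiple objects. \emph{Journal of Economic Theory} 144 (2009), 96--119.

\bibitem{Wa} M.~Walker. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. \emph{Econometrica} 48 (1980), 1521--1540.

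\end{thebibliography}

\end{document}
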